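# ON THE PARAMETERS THAT GIVE A REAL SPECTRUM IN HERMITIAN AND SKEW-HERMITIAN SPLITTING PRECONDITIONING OF SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of parameters for which the Hermitian and skew-Hermitian splitting preconditioner yields a real spectrum. The saddle point matrix is assumed to have a symmetric positive definite leading block of order $n$, a zero trailing block, and $m$ independent constraints. We prove that this set has at most $m(n-1)+1$ connected components and that the bound is attained for all $1\le m<n$. We also characterize the sets that occur, and we show that each of them occurs with a single constraint. The preconditioned matrix is defective for at most $m(2n-1)$ parameters, and for $m<n$ it can be defective for at least $2m(n-1)$.

**Key words.** saddle point problems, preconditioning, real spectrum, defective eigenvalues, inverse problems

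**AMS subject classifications.** 65F08, 65F10, 15A18, 15A29

## 1. Introduction.

Consider the linear system

$$\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}f\\-g\end{pmatrix},\tag{1.1}$$

and denote its matrix by $\mathcal A$. Throughout, $A\in\mathbb R^{n\times n}$ is symmetric positive definite with smallest eigenvalue $\lambda_n$, and $B\in\mathbb R^{m\times n}$ has rank $m$, where $1\le m\le n$. Let $\mathcal H$ and $\mathcal S$ be the symmetric and skew-symmetric parts of $\mathcal A$. The Hermitian and skew-Hermitian splitting (HSS) preconditioner [2, 3] is

$$\mathcal P_\alpha=(2\alpha)^{-1}(\mathcal H+\alpha I)(\mathcal S+\alpha I),\qquad \alpha>0.$$

Our subject is the set

$$\mathcal R=\mathcal R(A,B):=\{\alpha>0:\ \text{all eigenvalues of }\mathcal P_\alpha^{-1}\mathcal A\text{ are real}\}.\tag{1.2}$$

We call its connected components *windows*.

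Simoncini and Benzi [12, Theorem 3.1] proved that $(0,\lambda_n/2]\subset\mathcal R$. They enlarged this interval using $\|B\|_2$ and related the result to overdamped systems. Their analysis was extended to a nonzero trailing block in [5, 7], and conditions for $\mathcal A$ itself to have a real spectrum appear in [4, 9, 10]. To our knowledge, earlier work gives intervals contained in $\mathcal R$ but does not describe the set itself.

Here we determine how far $\mathcal R$ can be from the interval that a criterion of the form $\alpha\le\alpha_0$ can certify. There are at most $m(n-1)+1$ windows (Theorem 3.3), and this number is attained whenever $m<n$ (Theorem 4.3). More than half as many can occur with $A$ and $BB^T$ arbitrarily close to identity matrices (Proposition 4.4). Apart from being relatively closed, having finitely many components, and containing all small $\alpha$, the set $\mathcal R$ is arbitrary (Theorem 5.2).

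Loss and recovery of a real spectrum are familiar in other settings, as bubbles of instability [11] or reentrant $\mathcal{PT}$ symmetry [8]. The usual mechanism is to perturb a crossing of two eigenvalues of opposite Krein signature. We use it in Proposition 4.4, where it gives $mn-m(m+1)/2+1$ windows. The remaining $m(m-1)/2$ windows in the extremal example come from interactions of three eigenvalues at a time.

Inequalities between symmetric matrices refer to the positive semidefinite order. Roots are counted with multiplicity, and a matrix is *defective* if it is not diagonalizable.

## 2. The first window and the endpoints of windows.

We start from the spectral mapping of [12]. Put

$$s=\alpha^{-2},\qquad G=B^TB,\qquad K=I+sG,\qquad \mathcal M(s)=\begin{pmatrix}AK&B^T\\-B&0\end{pmatrix}.$$

With $\mathcal G=I+s\mathcal H\mathcal S$, which is unit upper triangular, we have $\mathcal A=\mathcal G\mathcal M(s)$ and $2\mathcal P_\alpha=\mathcal G(\alpha I+\mathcal M(s))$. Hence

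$$\mathcal P_\alpha^{-1}\mathcal A=2(\alpha I+\mathcal M(s))^{-1}\mathcal M(s).$$

Thus $\mathcal P_\alpha^{-1}\mathcal A$ has a real spectrum, or is defective, exactly when $\mathcal M(s)$ has the same property.

The polynomial $p(\theta,s):=\det(\theta I-\mathcal M(s))$ makes sense for all real $s$, and $p(0,s)=\det(-\mathcal A)$ is a nonzero constant. A Schur complement gives $p=\theta^m\det(\theta I+\theta^{-1}G-AK)$. Wherever the inverses exist, we therefore have

$$p=\theta^m\det K\,\det W,\qquad W(\theta,s):=(\theta I+\theta^{-1}G)K^{-1}-A,\tag{2.1}$$

$$p=\theta^m\det A\,\det(\theta I+\theta^{-1}G)\det T,\qquad T(\theta,s):=A^{-1}-K(\theta I+\theta^{-1}G)^{-1}.\tag{2.2}$$

Both $W$ and $T$ are symmetric. For $s\ge0$ and $\theta<0$ we have $W<0$, so all real roots of $p(\cdot,s)$ are positive when $s\ge0$.

We shall use the following standard inertia count. Suppose a real symmetric matrix depends analytically on a real variable and is nonsingular at two points, where its numbers of negative eigenvalues differ by $d$. Then its determinant has at least $d$ zeros between these points.

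The first result is a variant of the definiteness arguments in [4, 6, 9, 12].

PROPOSITION 2.1. *Let $\mathcal O$ be the set of $\alpha>0$ such that $W(\theta,\alpha^{-2})\le0$ for some $\theta>0$.*

1. *We have $\mathcal O\subset\mathcal R$, and $\mathcal O$ is either $(0,\infty)$ or an interval $(0,\alpha_*]$ with $\alpha_*\ge\lambda_n$.*
2. *For $\alpha<\lambda_n$ the matrix $\mathcal P_\alpha^{-1}\mathcal A$ is diagonalizable.*
3. *Suppose that $\mathcal O=(0,\alpha_*]$ and that, for some $\theta_*>0$, the matrix $W(\theta_*,\alpha_*^{-2})$ is negative semidefinite with nullity one. Then $\mathcal O$ is a window.*

*Proof.* If $W(\theta,s)w=0$ with $w\ne0$, then $\theta$ is a root of the real quadratic

$$\zeta\, w^*W(\zeta,s)w=\zeta^2\,w^*K^{-1}w-\zeta\,w^*Aw+w^*GK^{-1}w.$$

Its leading coefficient is positive. For $\alpha\in\mathcal O$ it is nonpositive at some real $\zeta$, so $\theta$ is real.

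The matrix $W$ is nonincreasing in $s$ for $\theta>0$, and $W(\alpha,\alpha^{-2})=\alpha I-A$. The inequality $W\le0$ confines $\theta>0$ to a compact subset of $(0,\infty)$, locally uniformly in $s$. Hence $\mathcal O$ is relatively closed, and part 1 follows.

Let $J=\operatorname{diag}(K,-I-sBB^T)$. Since $J\mathcal M$ is symmetric, so are $X=J(\mathcal M-\alpha I)$ and $X\mathcal M$. The trailing block of $X$ is $\alpha(I+sBB^T)>0$, and its Schur complement is $K(A-\alpha I)K$. For $\alpha<\lambda_n$, therefore, $X$ defines an inner product in which $\mathcal M$ is self-adjoint. This proves part 2.

In part 3, the $n-1$ smallest eigenvalues of $W$ are negative near $(\theta_*,\alpha_*^{-2})$. For $\alpha>\alpha_*$ the largest one is positive at every $\theta>0$. The roots of $p$ near $\theta_*$ are thus nonreal when $\alpha$ is slightly larger than $\alpha_*$. ∎

*Remark 2.1.* Suppose $A$ and $G$ commute. A joint eigenvalue pair $(\lambda,\sigma^2)$ contributes real roots exactly when $\lambda(1+s\sigma^2)\ge2\sigma$, so there is only one window. In particular, $A=\lambda I$ and $B=(\lambda,0,\dots,0)$ give $\mathcal R=(0,\lambda]$, and the bound $\alpha_*\ge\lambda_n$ is attained.

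PROPOSITION 2.2. *The set $\mathcal R$ is closed in $(0,\infty)$, and $\mathcal P_\alpha^{-1}\mathcal A$ is defective at every boundary point $\alpha>0$ of $\mathcal R$.*

*Proof.* Closedness follows from continuity of eigenvalues. Suppose $s_0>0$ and $\mathcal M(s_0)$ is diagonalizable with real spectrum. We show that the spectrum stays real near $s_0$.

Let $\theta_0$ be an eigenvalue of multiplicity $d$. The map $[u;v]\mapsto Ku$ identifies its eigenspace with the null space of $W(\theta_0,s_0)$. Let the columns of $Y\in\mathbb R^{n\times d}$ be an orthonormal basis of that null space. The Schur complement of $W$ onto this space is analytic near $(\theta_0,s_0)$ and has the form

$$\widehat W=(\theta-\theta_0)W_1+(s-s_0)W_2+O(|\theta-\theta_0|^2+|s-s_0|^2),$$

where, with $K$ evaluated at $s_0$,

$$W_1=Y^T(I-\theta_0^{-2}G)K^{-1}Y,\qquad W_2=-Y^T(\theta_0I+\theta_0^{-1}G)GK^{-2}Y\le0.$$

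Since $\det\widehat W(\cdot,s_0)$ vanishes to order exactly $d$, the matrix $W_1$ is nonsingular. If $W_2z=0$, then $GYz=0$ and $z^TW_1z=\|z\|^2$. By compactness of the unit sphere, $W_2-\delta W_1<0$ for some $\delta>0$.

Fix a small $r>0$. For $s\ne s_0$ close to $s_0$, the matrix $\widehat W$ is definite at $\theta=\theta_0-\delta(s-s_0)$ and has the inertia of $\pm W_1$ at $\theta_0\pm r$. The inertia count gives $d$ real roots in $(\theta_0-r,\theta_0+r)$. Applying this to every eigenvalue completes the proof. ∎

## 3. An upper bound for the number of windows.

Multiple eigenvalues are classically located through the discriminant, which for a general linear family of order $n+m$ has degree $(n+m)(n+m-1)$. For $\mathcal M(s)$ the degree turns out to be at most $2mn$. Moreover, some of the zeros are needed to carry eigenvalues from the positive to the negative axis as $s\to-\infty$.

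LEMMA 3.1. *As $s\to-\infty$, the roots of $p(\cdot,s)$ consist of $m$ negative roots of exact order $|s|$, $m$ negative roots of exact order $|s|^{-1}$, and $n-m$ roots with finite positive limits.*

*Proof.* We have $s^{-1}\mathcal M(s)\to\operatorname{diag}(AG,0)$, and $AG$ has $m$ nonzero eigenvalues. This gives $m$ roots of exact order $|s|$. Next,

$$s^{-1}\mathcal M(s)^{-1}\to\mathcal A^{-1}\mathcal H\mathcal S=\begin{pmatrix}0&*\\0&(BA^{-1}B^T)^{-1}BB^T\end{pmatrix},$$

which gives $m$ roots of exact order $|s|^{-1}$.

Let the columns of $Z$ be an orthonormal basis of $\ker B$. Write

$$p=\theta^m\det A\,\det(\theta A^{-1}+\theta^{-1}A^{-1}G-I-sG).$$

Then $s^{-m}p$ converges, locally uniformly in $\theta\neq0$, to a nonzero multiple of $\theta^m\det(\theta Z^TA^{-1}Z-I)$. The remaining $n-m$ roots therefore have positive limits.

For fixed $s$, the matrix $T(\theta,s)$ is positive definite both as $\theta\to-\infty$ and as $\theta\uparrow0$. If $-s$ is large, $T(-1,s)$ is negative definite on the range of $G$. By (2.2) and the inertia count, $p(\cdot,s)$ has at least $2m$ negative roots. These must be the roots in the first two families. ∎

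LEMMA 3.2. *Let $q(\theta,s)$ be a real polynomial, monic in $\theta$, whose discriminant $\Delta(s)$ is not identically zero. For real $s_0$, let $c_-$ and $c_+$ be the numbers of conjugate pairs of nonreal roots that have real limits as $s\uparrow s_0$ and $s\downarrow s_0$, respectively. Then $\Delta$ vanishes at $s_0$ to order at least $c_-+c_+$.*

*Proof.* Near $s_0$, factor $q$ into monic polynomials with analytic coefficients, one for each distinct root of $q(\cdot,s_0)$. The orders of their discriminants add up to the order of $\Delta$. It suffices to treat a real factor $h$ with $h(\theta,s_0)=(\theta-\theta_0)^d$.

The Sylvester matrix of $h$ and $\partial_\theta h$ has nullity $d-1$ at $s_0$. The discriminant of $h$ therefore vanishes to order at least $d-1$. For this factor, $c_-+c_+\le d-1$ unless $c_-=c_+=d/2$. In that case $d$ is even, and the discriminant has sign $(-1)^{d/2}$ on both sides of $s_0$. Its order is then even, and so is at least $d$. ∎

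THEOREM 3.3. *For $A>0$ and $B$ of rank $m$, $1\le m\le n$, the following hold:*

1. *The set $\mathcal R(A,B)$ has at most $m(n-1)+1$ windows.*
2. *The matrix $\mathcal P_\alpha^{-1}\mathcal A$ is defective for at most $m(2n-1)$ values of $\alpha>0$.*

*Proof.* Let $q$ be the product of the distinct irreducible factors of $p$ in $\mathbb R[\theta,s]$, normalized to be monic in $\theta$. Its discriminant $\Delta(s)$ is not identically zero. For every $s$, the polynomials $p(\cdot,s)$ and $q(\cdot,s)$ have the same set of roots. Also, $q(0,s)$ divides $p(0,s)$ and so is a nonzero constant.

Take a sequence $s\to-\infty$ along which $\Delta(s)\ne0$ and $q$ has fixed numbers $m'$, $m''$, $k'$ of roots in the three families of Lemma 3.1. The product of the roots is constant, so $m''=m'$. Thus $q$ has degree $N=2m'+k'$, where $1\le m'\le m$ and $k'\le n-m$.

Among the differences of two roots, $\binom{m'}2+m'(m'+k')$ involve a large root and are $O(|s|)$. Another $\binom{m'}2$ involve two small roots and are $O(|s|^{-1})$. The rest are bounded. Consequently,

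$$\deg\Delta\le2m'(m'+k').\tag{3.1}$$

Let $N_+(s)$ and $N_-(s)$ count the positive and negative roots of $q(\cdot,s)$. No root passes through zero, so these functions are constant between consecutive real zeros of $\Delta$. In particular, there are finitely many windows, say $w$. Let $V_+$ and $V_-$ be the total variations of $N_+$ and $N_-$ on $\mathbb R$, with the values at the zeros of $\Delta$ included. A zero contributes $2(c_-+c_+)$ to $V_++V_-$, so Lemma 3.2 gives

$$V_++V_-\le2\deg\Delta.\tag{3.2}$$

Far along our sequence, $N_-=2m'$ and $N_+\le k'$. For $s\ge0$ we have $N_-=0$, whence $V_-\ge2m'$. Furthermore, $N_+=N$ on each window, and $N_+\le N-2$ between consecutive windows. Hence $V_+\ge2m'+4(w-1)$. By (3.1) and (3.2),

$$w\le m'(m'+k'-1)+1\le m(n-1)+1.$$

For part 2, Proposition 2.1 shows that $q(\mathcal M(s),s)=0$ for all $s>\lambda_n^{-2}$. This polynomial identity then holds for every $s$, so $\mathcal M(s)$ is diagonalizable whenever $\Delta(s)\ne0$. All jumps of $N_-$ occur at negative $s$, and Lemma 3.2 gives at least $m'$ negative zeros of $\Delta$. This leaves at most $2m'(m'+k')-m'\le m(2n-1)$ positive zeros. ∎

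## 4. Problems with the maximal number of windows.

We first examine the $3\times3$ model behind the construction.

LEMMA 4.1. *For all sufficiently small $a,b>0$ there is $\tau_*\in(-6,-\frac92)$ such that*

$$\chi_\tau(x)=\det\begin{pmatrix}x&-a&-2\\-a&1-x&-b\\-2&-b&-\tau-x\end{pmatrix}$$

*has three simple real roots for $\tau=-6,-\frac92,6$, and has nonreal roots for $\tau=\tau_*$ and $\tau=0$.*

*Proof.* At $a=b=0$ we have $\chi_\tau=(x-1)(x^2+\tau x+4)$. The claims for $\tau=-6,-\frac92,0,6$ follow by continuity.

Let $x_1<x_2$ be the roots of $x(1-x)=a^2$, which lie in $(0,1)$. Eliminating the leading $2\times2$ block gives

$$\chi_\tau=(x-x_1)(x-x_2)\Big(\tau+x+\frac{r_1}{x-x_1}-\frac{r_2}{x-x_2}\Big),\qquad r_l=\frac{4(1-x_l)+4ab+b^2x_l}{x_2-x_1}>0.$$

Set $\tau_*=-x_2-r_1/(x_2-x_1)$. As $a,b\to0$ we have $x_1\to0$, $x_2\to1$, $r_1\to4$, and $\tau_*\to-5$. Thus two roots of $\chi_{\tau_*}$ tend to $1$. However,

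$$\chi_{\tau_*}=(x-x_1)\Big[(x-x_2)^2\Big(1-\frac{r_1}{(x-x_1)(x_2-x_1)}\Big)-r_2\Big]$$

is negative on $[\frac12,2]$ for small $a,b$. These two roots are therefore nonreal. ∎

Now let $k=n-m\ge1$. Fix $\rho\in(0,\frac13)$ so small that Lemma 4.1 applies with $a=\rho$ and $b\in\{\rho^2,2\rho\}$. Let $C\in\mathbb R^{n\times n}$ be symmetric, with zero diagonal and

$$c_{i,i+1}=\rho^{i+1},\qquad c_{ij}=2\rho^i\quad(j\ge i+2).$$

For small $\varepsilon>0$ put

$$\mu_j=\varepsilon^{-2^j},\qquad \nu_j=0\quad(j\le k),\qquad \nu_j=(1+\varepsilon\rho^{j-1})\mu_{j-1}\quad(j>k).$$

With $D=\operatorname{diag}(\mu_1,\dots,\mu_n)$, our example is

$$A=D^{1/2}(I+\varepsilon C)D^{1/2},\qquad B=\Big(0_{m\times k},\ \operatorname{diag}\big(\sqrt{\nu_j\mu_j}\big)_{j=k+1}^n\Big).\tag{4.1}$$

For small $\varepsilon$ we have $A>0$, and $B$ has rank $m$. Define

$$U_j=\mu_j(1+s\nu_j\mu_j),\qquad L_j=\frac{\nu_j}{1+s\nu_j\mu_j}.$$

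Substitution in (2.1) yields

$$D^{-1/2}WD^{-1/2}=\operatorname{diag}(\psi_1,\dots,\psi_n)-\varepsilon C,\qquad \psi_j=\frac{\theta}{U_j}+\frac{L_j}{\theta}-1.\tag{4.2}$$

The $n+m$ numbers $U_1,\dots,U_n,L_{k+1},\dots,L_n$ will approximate the roots of $p$. We test the spectrum where $L_j$ passes $U_i$. For $i<j$ and $j>k$, let

$$s_{ij}(\tau)=\frac{1+\varepsilon\tau-\mu_i/\nu_j}{\mu_i\mu_j}.$$

Here $\tau$ is a fixed real number, subject to $\tau>-\rho^i$ when $i=j-1$. Then

$$s_{ij}(\tau)\mu_i\mu_j=\begin{cases}1+O(\varepsilon),&i<j-1,\\ \varepsilon(\tau+\rho^i)+O(\varepsilon^2),&i=j-1.\end{cases}\tag{4.3}$$

In particular, $s_{ij}(\tau)>0$ for small $\varepsilon$.

LEMMA 4.2. *For $i,j,\tau$ as above, set*

$$\Lambda(x)=\begin{pmatrix}x&-c_{ij}\\-c_{ij}&-\tau-x\end{pmatrix}\qquad\text{if } i<k\text{ or }i=j-1,\tag{4.4}$$

$$\Lambda(x)=\begin{pmatrix}x&-c_{i,i+1}&-c_{ij}\\-c_{i,i+1}&\rho^i-x&-c_{i+1,j}\\-c_{ij}&-c_{i+1,j}&-\tau-x\end{pmatrix}\qquad\text{if }k\le i\le j-2.\tag{4.5}$$

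*The following hold for all sufficiently small $\varepsilon$:*

1. *If all roots of $\det\Lambda$ are real and simple, so are all roots of $p(\cdot,s_{ij}(\tau))$.*
2. *If $\det\Lambda$ has a nonreal root, so does $p(\cdot,s_{ij}(\tau))$.*

*Proof.* Let $s=s_{ij}(\tau)$, and take all limits as $\varepsilon\to0$. For $l<h$ put $z_{lh}=s\mu_l\mu_h$. The exponents $2^l+2^h$ are distinct even integers. By (4.3), each pair $(l,h)\ne(i,j)$ has either $z_{lh}=O(\varepsilon^2)$ or $z_{lh}\to\infty$.

We first compare the $n+m$ approximate roots. We have $U_l/U_h=O(\varepsilon^2)$ for $l<h$, and $L_h/U_l=O(\varepsilon^2)$ for $l\ge h$. The other ratios are

$$\frac{U_l}{L_h}=\Big(\frac{\mu_l}{\nu_h}+z_{lh}\Big)\big(1+O(\varepsilon^2z_{lh})\big)\qquad(l<h,\ h>k),$$

$$\frac{L_{l+1}}{L_h}=\Big(\frac{\mu_l}{\nu_h}+z_{lh}\Big)\frac{1+\varepsilon\rho^l}{1+O(\varepsilon^2z_{lh})}\qquad(k\le l\le h-2),$$

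where the $O$-terms are nonnegative. The quotient $\mu_l/\nu_h$ is $O(\varepsilon^2)$ for $l\le h-2$ and equals $(1+\varepsilon\rho^l)^{-1}$ for $l=h-1$.

It follows that the approximate roots split into groups, with ratios between different groups tending to $0$ or $\infty$. Apart from singletons, the groups are these.

(a) A pair $\{U_l,L_{l+1}\}$ occurs for each $l\ne i$ with $k\le l<n$ and $z_{l,l+1}=O(\varepsilon^2)$. It satisfies $L_{l+1}/U_l=1+\varepsilon\rho^l+O(\varepsilon^2)$.

(b) In case (4.4) there is the pair $\{U_i,L_j\}$, with $L_j/U_i=1-\varepsilon\tau+O(\varepsilon^2)$.

(c) In case (4.5) there is the triple $\{U_i,L_{i+1},L_j\}$, with $L_{i+1}/U_i=1+\varepsilon\rho^i+O(\varepsilon^2)$ and $L_j/U_i=1-\varepsilon\tau+O(\varepsilon^2)$.

These groups are disjoint, because $z_{j-1,j}\to\infty$ when $i<j-1$.

Fix a group. Let $\theta_0$ be its member of type $U$, or its only member. Substitute $\theta=\theta_0(1+\varepsilon x)$, with $x$ in a compact subset of $\mathbb C$. If $U_l$ belongs to the group, then $\psi_l=\varepsilon x+O(\varepsilon^2)$. If $L_l=\theta_0(1+\varepsilon\xi_l+O(\varepsilon^2))$ belongs to it, then $\psi_l=\varepsilon(\xi_l-x)+O(\varepsilon^2)$.

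For every other index $l$, each of $\theta/U_l$ and $L_l/\theta$ tends to $0$ or $\infty$, and their product is $O(\varepsilon^2)$. Thus $\psi_l$ tends to $-1$ or $\infty$. The principal submatrix of (4.2) on these other indices therefore has a uniformly bounded inverse. Eliminating it changes the remaining block by $O(\varepsilon^2)$.

After division by $\varepsilon$, this Schur complement converges locally uniformly in $x$. The limit is $\pm x$ for a singleton and $\Lambda(x)$ in cases (b) and (c). In case (a) its determinant is $x(\rho^l-x)-\rho^{2l+2}$, whose roots are real and simple since $\rho<\frac12$.

By Hurwitz's theorem, each group supplies as many roots of $p$ as it has members, and their $x$-coordinates converge to the roots of the limiting determinant. This accounts for all $n+m$ roots. A nonreal limiting root gives a nonreal root of $p$. A simple real limiting root gives a simple real root, by conjugate symmetry. ∎

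THEOREM 4.3. *Let $1\le m<n$. For sufficiently small $\varepsilon$, the pair (4.1) has exactly $m(n-1)+1$ windows, each with nonempty interior. Its preconditioned matrix is defective for at least $2m(n-1)$ values of $\alpha$. The same holds for all sufficiently close pairs $(A,B)$ with $A$ symmetric.*

*Proof.* In case (4.4), $\det\Lambda=-(x^2+\tau x+c_{ij}^2)$. The values $\tau=-3c_{ij},\,0,\,3c_{ij}$ give real simple, nonreal, and real simple roots, in that order. They are admissible for $i=j-1$ because $3\rho^{i+1}<\rho^i$.

In case (4.5), divide $\Lambda$, $x$, and $\tau$ by $\rho^i$. The result is the matrix of Lemma 4.1 with $a=\rho$ and $b\in\{\rho^2,2\rho\}$. We obtain five increasing values of $\tau$ that alternate between real simple and nonreal roots, beginning and ending with real ones.

Take $\varepsilon$ small enough for Lemma 4.2 to apply at these finitely many test values. Each $s_{ij}$ is increasing in $\tau$. By (4.3), the test values for different pairs $(i,j)$ lie in disjoint intervals of the $s$-axis.

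There are $m(k-1)+m=mk$ pairs of type (4.4) and $\binom m2$ of type (4.5). The number of nonreal test values is thus

$$mk+2\binom m2=m(n-1),$$

and each lies between two neighboring real test values. Hence there are at least $m(n-1)+1$ windows, and Theorem 3.3 gives equality.

Having a simple real spectrum and having a nonreal eigenvalue are both open conditions. Each window therefore has nonempty interior, and the count persists under small perturbations. The gaps between windows have $2m(n-1)$ distinct endpoints, to which Proposition 2.2 applies. ∎

The blocks in (4.1) are very ill conditioned. The next result shows that good conditioning reduces the largest possible number of windows by less than a factor of two.

PROPOSITION 4.4. *Let $1\le m\le n$ and $0<\beta<1$. There are $A$ and $B$ with $\|A-I\|_2<\beta$ and $\|BB^T-I\|_2<\beta$ for which at least $mn-\frac12m(m+1)+1$ windows meet $(1-\beta,1)$.*

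*Proof.* Put $k=n-m$ and $t_j=1+\delta4^j$, with $\delta>0$ small. Let $B=(0,\operatorname{diag}(t_j)_{j>k})$. Let $A_0$ be diagonal, with entries $t_j$ for $j\le k$ and $2t_j/(1+t_j^2)$ for $j>k$.

For this pair $W=\operatorname{diag}(\omega_j)$. If $j\le k$, then $\omega_j=\theta-t_j$. If $j>k$, then $\omega_j$ vanishes exactly when

$$(\theta-t_j)^2=\frac{2(s-1)t_j^3}{1+t_j^2}\,\theta.$$

For $s=1+\delta^2r^2$ with $1\le r\le4^n$, this equation has the two positive roots $1+\delta(4^j\pm r)+O(\delta^2)$. The derivative $\omega_j'=\partial_\theta\omega_j$ is negative at the smaller root and positive at the larger one.

Consider the lines $4^i$ ($i\le k$) and $4^j\pm r$ ($j>k$), for $r>0$. They have one crossing for each pair $i<j$ with $j>k$. It occurs at $r=4^j-4^i$ if $i\le k$, and at $r=(4^j-4^i)/2$ otherwise. These $mk+\binom m2=mn-\frac12m(m+1)$ numbers are distinct even integers.

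Fix $\delta$ sufficiently small. All roots are then real and simple at odd integers $r<4^n$. By the intermediate value theorem, near each crossing there is a value of $r$ at which $\omega_i$ and $\omega_j$ have a common zero $\theta_0$. There $\omega_i'\omega_j'<0$, and no other $\omega_l$ vanishes.

Now form $A$ by adding $\varepsilon$ to every off-diagonal entry of $A_0$. For small $\varepsilon$ the roots remain real at the odd values of $r$. At a crossing, substitute $\theta=\theta_0+\varepsilon x$ and eliminate all indices except $i,j$. The remaining determinant, divided by $\varepsilon^2$, tends to $\omega_i'\omega_j'x^2-1$, which has nonreal roots. By Hurwitz's theorem, every crossing separates two windows. The norm bounds and the location of the windows follow by taking $\delta$ and $\varepsilon$ small. ∎

## 5. Prescribing the windows.

We next solve the inverse problem for $\mathcal R$. The Riemann surface used below, and its uniformization, are standard in the theory of Angelesco systems [1, 13]. We include the argument because we allow touching intervals and need the estimate (5.1).

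LEMMA 5.1. *Let $a_1<b_1\le a_2<b_2\le\dots\le a_n<b_n$. There is a function*

$$F(w)=w+\sum_{j=1}^n\frac{r_j}{w-w_j},\qquad r_j>0,\quad w_1<\dots<w_n,$$

*such that, for real $s$, the equation $F(w)=s$ has a nonreal solution exactly when $s\in\bigcup_j(a_j,b_j)$. Moreover,*

$$w_1\le\tfrac12(a_1+b_n).\tag{5.1}$$

*Proof.* Take copies $0,1,\dots,n$ of the $s$-sphere, and glue copy $j$ to copy $0$ crosswise along $[a_j,b_j]$. The resulting surface is connected, has $n+1$ sheets, and has total ramification $2n$. Here a common endpoint of two intervals joins three sheets and contributes two. By the Riemann–Hurwitz formula, the genus is zero.

Let $w$ be the unique conformal map of the surface onto the sphere with $w=s+O(1/s)$ at infinity on sheet $0$. Then $s=F(w)$, where $F$ has the stated form with distinct $w_j$ and nonzero $r_j$.

Conjugation on each sheet defines an anticonformal involution of the surface. By uniqueness of $w$, it corresponds to $w\mapsto\bar w$. It fixes every point over the extended real line, except for the two points on the cut over each $s\in(a_j,b_j)$. This proves the claim about nonreal solutions and shows that $w_j$ and $r_j$ are real.

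The upper half of sheet $0$ is joined to the lower halves of the other sheets, so all of these halves map into $\operatorname{Im}w>0$. Since $w-w_j\sim r_j/s$ at the corresponding point at infinity, $r_j>0$. Relabel the poles in increasing order.

Put $r=\sum_jr_j$. For real $w\notin[w_1,w_n]$ we have $F(w)\ge w+r/(w-w_1)$. The minimum of $F$ on $(w_n,\infty)$ is a critical value, and hence is one of the $a_j,b_j$. Thus $b_n\ge w_1+2\sqrt r$.

Similarly, $F(w_1-\sqrt r)\ge w_1-2\sqrt r$. For $s<w_1-2\sqrt r$, the equation $F=s$ therefore has two solutions to the left of $w_1$, as well as one between any two consecutive poles. All its solutions are then real, so $a_1\ge w_1-2\sqrt r$. Adding the two estimates gives (5.1). ∎

THEOREM 5.2. *A set $E\subset(0,\infty)$ equals $\mathcal R(A,B)$ for some $A>0$ and some $B$ of full row rank if and only if it is closed in $(0,\infty)$, has finitely many components, and contains an interval $(0,\alpha_0]$ with $\alpha_0>0$. If such a set has $n$ components, it is realized with $m=1$ and $A$ of order $n$. No smaller order is possible with $m=1$.*

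*Proof.* Necessity and minimality follow from Propositions 2.1 and 2.2 and Theorem 3.3.

Let $E$ have the stated properties and $n$ components. Under $s=\alpha^{-2}$, the gaps between its components become intervals $(a_j,b_j)$, $2\le j\le n$, which we list in increasing order. Set $b_1=(\max E)^{-2}$ if $E$ is bounded, and $b_1=0$ otherwise. Set $a_1=-b_n-1$. Then $\alpha\notin E$ exactly when $\alpha^{-2}\in\bigcup_j(a_j,b_j)$.

Take $F$ from Lemma 5.1, so that $w_1<0$. Let $e_j=w_j-w_1$ and $\widetilde F(w)=F(w+w_1)$. Since $e_1=0$, there is $y>0$ with $\sum_jr_j/(e_j^2+y^2)=1$. Then

$$\widetilde F(\pm\mathrm iy)=w_1-\sum_j\frac{r_je_j}{e_j^2+y^2}<0.$$

Write this value as $-\sigma^{-2}$, with $\sigma>0$. The function

$$h(w)=\frac{w\,(\widetilde F(w)+\sigma^{-2})}{w^2+y^2}$$

has removable singularities at $0$ and $\pm\mathrm iy$. Hence

$$h(w)=1+\sum_{j=2}^n\frac{z_j^2}{w-e_j},\qquad z_j=\Big(\frac{r_je_j}{e_j^2+y^2}\Big)^{1/2},\qquad h(0)=\frac{r_1}{y^2}>0.$$

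With $\gamma=\sigma y$ and $z=(z_2,\dots,z_n)^T$, define

$$A^{-1}=\begin{pmatrix}\gamma&z^T\\z&\gamma^{-1}\operatorname{diag}(e_2,\dots,e_n)\end{pmatrix},\qquad B=(\sigma,0,\dots,0).$$

The trailing block is positive definite, and its Schur complement is $\gamma h(0)>0$. Thus $A>0$.

Substitute $\theta=\gamma/w$ in (2.2). The trailing block of $T$ becomes $\gamma^{-1}\operatorname{diag}(e_j-w)$, with Schur complement

$$\gamma h(w)-\frac{\theta(1+s\sigma^2)}{\theta^2+\sigma^2}=\frac{\gamma w}{w^2+y^2}\big(\widetilde F(w)-s\big).$$

Since $\theta+\sigma^2/\theta=\sigma^2(w^2+y^2)/(\gamma w)$, we obtain

$$p(\gamma/w,s)=c\,w^{-n-1}\big(\widetilde F(w)-s\big)\prod_{j=1}^n(w-e_j)$$

with a constant $c\ne0$. The eigenvalues of $\mathcal M(s)$ are therefore the numbers $\gamma/w$ with $\widetilde F(w)=s$. Lemma 5.1 gives $\mathcal R(A,B)=E$. ∎

In particular, windows may be single points. Also, the spectrum may be real for all small and all large $\alpha$ and nonreal precisely on any prescribed interval $(\alpha_1,\alpha_2)$ with $0<\alpha_1<\alpha_2<\infty$.

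## 6. A numerical example.

The smallest case with more than one window and $m<n$ can be checked in integer arithmetic. Let

$$A=\begin{pmatrix}10&1\\1&1\end{pmatrix},\qquad B=(10,\ 0),\qquad t=1+\frac{100}{\alpha^2}.$$

Then $p=\theta^3-(10t+1)\theta^2+(9t+100)\theta-100$. The spectrum is real exactly when the discriminant

$$\Delta=8100t^4-221296t^3+980881t^2+926000t-4080400$$

is nonnegative.

TABLE 6.1. *Sign of the discriminant for $n=2$, $m=1$.*

| $\alpha$ | $t$ | $\Delta$ | All eigenvalues real |
|---|---|---|---|
| $2$ | $26$ | $495078260$ | yes |
| $10/3$ | $10$ | $-37028300$ | no |
| $5$ | $5$ | $2472125$ | yes |
| $10$ | $2$ | $54356$ | yes |
| $\to\infty$ | $1$ | $-2386715$ | no |

Table 6.1 locates three zeros of $\Delta$, and the fourth is negative. With rounded endpoints,

$$\mathcal R=(0,\,2.21]\cup[4.53,\,10.11].$$

Here $\lambda_n\approx0.89$, so the conditions of [12] cover parameters up to about $0.45$. The two windows and their three defective endpoints attain both bounds of Theorem 3.3.

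## 7. Conclusions.

For a positive definite leading block, we have characterized the sets of parameters on which HSS preconditioning gives a real spectrum. The largest possible number of windows is exactly $m(n-1)+1$ when $m<n$. A criterion of the form $\alpha\le\alpha_0$ can reach only the first of them, and many others can be present even when both blocks are almost perfectly conditioned.

Every endpoint of a window in $(0,\infty)$ is a defective parameter, so the condition number of any eigenvector basis tends to infinity as it is approached. This is one way in which eigenvector conditioning can depend irregularly on $\alpha$. Such dependence was reported in [12, Table 4.5], although we have not determined its cause in those experiments.

Two questions remain open. For square $B$, our results place the maximal number of windows between $n(n-1)/2+1$ and $n(n-1)+1$. For $m<n$, they place the maximal number of defective parameters between $2mn-2m$ and $2mn-m$.
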